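# HOW MUCH OF THE IDEAL FILTER'S REDUCTION IN ERROR CAN BE GUARANTEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal multi-parameter filter of O'Brien and Holt lowers both the parameter and the predictive mean-square error of the Gauss–Markov estimator, but it depends on the unknown solution. We ask how much of this reduction a computable estimator can guarantee, when the noise is white and Gaussian with unknown variance and there are $\nu\ge1$ real residual degrees of freedom. For every matrix we construct one estimator which is never worse than Gauss–Markov in either error. Whenever the ideal filter removes a fraction $\alpha$ of either error, it removes at least the fraction $(1-\varepsilon)\frac{\nu}{\nu+2}\Gamma(\alpha)$, provided that the ideal reduction exceeds $K(\varepsilon)$ times the largest contribution of a single component. The function $\Gamma$ solves a minimum Fisher information problem. As $\alpha\to0$, it behaves like $4\alpha^2/\pi^2$ for real data and like $\pi^2\alpha/\log^2\alpha$ for complex data. No convex increasing guarantee can exceed $\Gamma$, the constant $\nu/(\nu+2)$ cannot be increased, and the proviso cannot be dropped.

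## 1. Introduction

We are concerned with the recovery of $x$ from the data
$$z=y+u,\qquad y=Ax,$$
where $A$ is an $m\times n$ matrix of rank $r$, $0<r<m$, which may be arbitrarily ill-conditioned. We assume throughout that (i) $x$ is orthogonal to the kernel of $A$, and (ii) the components of $u$ are independent and Gaussian, with mean zero and unknown variance $\sigma^2$. We put $p=1$ if the problem is real, and $p=2$ if it is complex with circularly symmetric noise. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\ \rangle$ for expected values.

Let $s_1\ge\dots\ge s_r>0$ be the singular values of $A$, and let $z_i$ and $b_i$ be the coordinates of $z$ and $y$ along the left singular vectors. Set
$$R=\sum_{i>r}|z_i|^2,\qquad \nu=p(m-r),\qquad \gamma=\frac{\nu}{\nu+2}.$$
The objective functions $X=\|\hat x-x\|^2$ and $Y=\|A\hat x-y\|^2$ are constant multiples of
$$\mathcal L=\sum_{i=1}^r w_i|\hat b_i-b_i|^2,$$
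with $w_i=s_r^2/s_i^2$ for $X$ and $w_i=1$ for $Y$. In both cases the largest weight is one. The Gauss–Markov estimator $\hat b_i=z_i$ has $\langle\mathcal L\rangle=\sigma^2T$, where $T=\sum w_i$. We measure any other estimator by its *fractional reduction*
$$\rho=1-\langle\mathcal L\rangle/(\sigma^2T).$$

O'Brien and Holt [10] studied the filters $\hat b_i=f_iz_i$, $0\le f_i\le1$. They observed that one ideal filter minimizes $\langle X\rangle$, $\langle Y\rangle$ and the expected generalized cross-validation (GCV) function together. Its fractional reduction is
$$\rho^\square=\frac1T\sum_{i=1}^r w_i\,v(b_i/\sigma),\qquad v(\theta)=\frac1{1+|\theta|^2}.\tag{1}$$
They cautioned that this reduction is not assured for their computable filter, the minimizer of the GCV function. Indeed, that filter can have $\rho<0$. When $b_2,\dots,b_r\to\infty$, it leaves $z_2,\dots,z_r$ unchanged in the limit but still shrinks $z_1$, which is an admissible estimate of $b_1$ [8].

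How much of the ideal reduction can be guaranteed, then, by any estimator at all?

The usual oracle inequalities do not answer this. Donoho and Johnstone [5] come within a factor of order $\log r$ of the ideal error, which says nothing about $\rho$ unless $1-\rho^\square=O(1/\log r)$. Empirical Bayes estimators, such as that of Jiang and Zhang [9], approach the best componentwise rule under moment conditions, but their bounds carry a remainder and do not give $\rho\ge0$.

The estimators of James and Stein [8], George [7] and Zhou and Hwang [14] do give $\rho\ge0$ for an unweighted loss. Tan [13] treats unequal weights and approaches the reduction available under a given Gaussian prior. Brown [3] studied when some improvement is possible for several weightings at once. The closest earlier result known to us is Stein's truncated estimator [12], studied further by Dey and Berger [4]. For real data, equal weights and known $\sigma$, it secures a fractional reduction of order $(k/r)^2$ when $k\ge3$ of the $b_i$ are of the size of the noise, where $k$ is fixed in advance.

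In this note we find the best guarantee in terms of $\rho^\square$. We attain it for $X$ and $Y$ simultaneously, with constants independent of the size and condition of $A$. When $\rho^\square$ is small, real and complex data turn out to obey different laws.

## 2. Ideal and attainable reduction

Let $\xi$ be a centred Gaussian vector in $\mathbb R^p$ with covariance $I/p$, and write $\Phi f(\theta)=\langle f(\theta+\xi)\rangle$. For a finite measure $\Lambda$ on $\mathbb R^p$, let $\phi$ be the density of its convolution with the law of $\xi$, and let $J(\Lambda)=\int|\nabla\phi|^2/\phi$. Define
$$\Gamma(\alpha)=p^{-2}\inf\Big\{J(\Lambda):\ \Lambda\text{ a probability measure},\ \int v\,d\Lambda\ge\alpha\Big\},\qquad0\le\alpha\le1 .$$
For $g:\mathbb R^p\to\mathbb R^p$ put $Qg=2\operatorname{div}g-|g|^2$. Integration by parts gives
$$J(\Lambda)=\sup_g\int\Phi Qg\,d\Lambda .\tag{2}$$
The supremum may be taken over smooth $g$ of compact support, or over bounded $C^1$ functions with bounded derivative. Thus $J$ is sublinear and weakly lower semicontinuous. It follows that $\Gamma$ is convex, non-decreasing and continuous, with $\Gamma(0)=0$ and $\Gamma(1)=1$.

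**THEOREM 1.** *For each $\varepsilon>0$ there is a number $K$ with the following property. For every $A$ with $0<r<m$ there is an estimator, not involving $\sigma$, which satisfies $\rho\ge0$ for both $X$ and $Y$ and for all $x$ and $\sigma$. Moreover, for each of $X$ and $Y$,*
$$\rho\ge(1-\varepsilon)\,\gamma\,\Gamma(\rho^\square)\qquad\text{whenever }T\rho^\square\ge K .$$

**THEOREM 2.** *As $\alpha\to0$, $\Gamma(\alpha)\sim\Gamma_0(\alpha)$, where*
$$\Gamma_0(\alpha)=\frac{4\alpha^2}{\pi^2}\quad(p=1),\qquad\qquad\Gamma_0(\alpha)=\frac{\pi^2\alpha}{\log^2\alpha}\quad(p=2).$$

Theorem 1 implies the convex guarantee $\rho\ge(1-\varepsilon)\gamma\,\Gamma((\rho^\square-K/T)_+)$ for all $x$ and $\sigma$. Each ingredient of this bound is necessary.

**THEOREM 3.** *The following hold for either objective function.*

(a) *If an estimator, even one which uses $\sigma$, has $\rho\ge\Psi(\rho^\square)$ for all $x$, with $\Psi$ convex and non-decreasing, then $\Psi\le\Gamma$.*

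(b) *Fix $\nu$, $K$ and $c>\gamma$. If $T$ is large enough, no estimator which is free of $\sigma$ has $\rho\ge c\,\Gamma((\rho^\square-K/T)_+)$ for all $x$ and $\sigma$.*

(c) *If $c>0$, no estimator has $\rho\ge c\,\Gamma(\rho^\square)$ for all $x$.*

So $\Gamma$ is the exact frontier when $T$ and $\nu$ are large. For fixed $\nu$, part (b) concerns a constant valid over the whole range of $\rho^\square$. We do not claim that $\gamma\Gamma(\alpha)$ is then optimal at each separate $\alpha$.

The estimator in Theorem 1 need not have filter factors in $[0,1]$. We show in Section 5 that this constraint costs at most an absolute constant factor.

## 3. Priors and profiles

We will use the elementary bounds
$$\frac v{1+v}\le\Phi v\le4v,\qquad \Phi(v-v^2)\ge cv,\tag{3}$$
where $c>0$ is absolute. The first is Jensen's inequality. The second follows from $1+|\theta|^2\le2(1+|\theta+\xi|^2)(1+|\xi|^2)$. For the third, $\Phi(v-v^2)/v$ is positive and continuous, and tends to one at infinity.

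We begin with the priors which limit the reduction. The one for $p=2$ is a logarithmic analogue of the cosine-squared prior used by Bickel [1].

**LEMMA 1.** *There are probability measures $\Lambda_L$ and numbers $J_L\ge J(\Lambda_L)$ with the following properties as $L\to\infty$. First, $J_L=o(\Lambda_L\{|\theta|\le1\})$. Second, let $\theta$ have law $\Lambda_L$ and be independent of $\xi$, and put $\alpha=\langle v((\theta+\tau\xi)/\sigma)\rangle$. Then*
$$\alpha\to0,\qquad p^2\Gamma_0(\alpha)\sim\sigma^2J_L,$$
*uniformly for $0\le\tau\le1$ and $\sigma_0\le\sigma\le1$, for any fixed $\sigma_0>0$.*

PROOF. We take $J_L$ to be the Fisher information of $\Lambda_L$ itself, which convolution cannot increase.

For $p=1$, use the density $e^{-|\theta|/L}/(2L)$, so that $J_L=L^{-2}$. The density of $\theta+\tau\xi$, multiplied by $2L$, is at most one and tends to one locally uniformly. Hence $\alpha\sim\pi\sigma/(2L)$.

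For $p=2$, use the density $c_L\cos^2(\pi\log_+|\theta|/(2L))$ on $|\theta|\le e^L$. Then $\log(1/c_L)\sim2L$ and $J_L=\pi^3c_L/L$. The average of $v((\theta+\tau\xi)/\sigma)$ over $\xi$ is uniformly asymptotic to $\sigma^2/|\theta|^2$ at infinity, so $\alpha\sim\pi\sigma^2c_LL$.

In both cases the assertions follow by substitution. ∎

Take $\tau=0$ and $\sigma=1$. Since $\alpha$ is continuous in $L$, we obtain
$$\Gamma(\alpha)\le(1+o(1))\,\Gamma_0(\alpha)\qquad(\alpha\to0).\tag{4}$$

For the opposite direction, put $\mu=\mu(\alpha)=\Gamma(\alpha)/\alpha$, which is non-decreasing. A *profile of level $\alpha$*, with constant $C$, is a pair of $C^1$ functions $g:\mathbb R^p\to\mathbb R^p$ and $\varphi:\mathbb R^p\to\mathbb R$ such that $g$ is bounded, $g(0)=0$, $Qg\ge\varphi$, and
$$\|\nabla g\|\le C\mu,\qquad-C\mu(v+\alpha)\le\varphi\le C\mu v,\qquad|\theta|\,|\nabla\varphi|\le C\mu v.\tag{5}$$

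**LEMMA 2.** *Let $\varepsilon>0$. For each $0<\alpha\le1$ there are two profiles of level $\alpha$, with positive constants $c$ and $C$ independent of $\alpha$:*

(1) *a safe profile, for which $\varphi=\lambda'v-E$ with $\lambda',E\ge0$ and $\lambda'\alpha-E\ge c\,\Gamma(\alpha)$;*

(2) *a sharp profile, for which $\int\Phi\varphi\,d\Lambda\ge(1-\varepsilon)p^2\Gamma(\alpha)$ for every probability measure with $\int v\,d\Lambda\ge\alpha$.*

PROOF OF LEMMA 2 AND THEOREM 2. *Step 1.* For $0<\lambda<1$ we construct a bounded $C^1$ function $g_\lambda$ with
$$g_\lambda(0)=0,\qquad\|\nabla g_\lambda\|\le\lambda,\qquad Qg_\lambda\ge\lambda(1-\lambda)v-E(\lambda).\tag{6}$$
For $p=1$, take $g_\lambda=\frac12\lambda\arctan\theta$ and $E=\pi^2\lambda^2/16$.

For $p=2$, take $g_\lambda=\beta(\ell)\,\theta/|\theta|^2$, where $\ell=\frac12\log(1+|\theta|^2)$ and
$$2\beta'=(\lambda+\beta^2)\min(1,2-2\beta),\qquad\beta(0)=0 .$$
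Then $0\le\beta<1$, so $2\beta'\le\lambda+\beta$ and
$$\beta\le\lambda(e^{\ell/2}-1)\le\lambda\min(|\theta|^2/4,|\theta|).$$
The tangential eigenvalue $\beta/|\theta|^2$ of the symmetric matrix $\nabla g_\lambda$ lies in $[0,\lambda/4]$, and its trace $\beta'v$ lies in $[0,\lambda/2]$. This bounds $\|\nabla g_\lambda\|$. Also,
$$Qg_\lambda=v\,(2\beta'-\beta^2-\beta^2/|\theta|^2).$$
The function $\beta$ equals $\sqrt\lambda\tan(\sqrt\lambda\,\ell/2)$ until it reaches $\frac12$, at a point $\ell_0\ge\pi/\sqrt\lambda-4$. Before this point $Qg_\lambda\ge(\lambda-\lambda^2)v$. After it, $Qg_\lambda\ge-(1+\lambda^2)v$ and $v\le e^{-2\ell_0}$. Thus (6) holds with $E=2e^{8-2\pi/\sqrt\lambda}$.

For small $\alpha$, choose $\lambda=8\alpha/\pi^2$ if $p=1$, and define $\lambda$ by $e^{-2\pi/\sqrt\lambda}=\alpha/|\log\alpha|^3$ if $p=2$. Then
$$\lambda\alpha-E\sim p^2\Gamma_0(\alpha),\qquad\lambda\alpha\le(2+o(1))p^2\Gamma_0(\alpha).\tag{7}$$

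*Step 2.* We compensate for the smoothing $\Phi$. Given $0<\eta<1$, there is a smooth $q$ with $q(0)=0$ and
$$|q|^2+\|\nabla q\|+|\theta|\,|\nabla\operatorname{div}q|\le C_\eta v,\qquad\Phi(v+2\operatorname{div}q)\ge(1-\eta)v.\tag{8}$$
For $p=2$, take $q=\theta v$. Then $\operatorname{div}q=2v^2$, and (3) and Jensen's inequality give $\Phi(v+4v^2)\ge v$.

For $p=1$, take
$$q=\tfrac12\sum_{j=1}^{N-1}(1-\Phi)^j\arctan .$$
The first part of (8) holds because $(1-\Phi)\arctan=O(v)$ and $\Phi$ preserves polynomial rates of decay. Next, $\Phi(v+2q')=v-(1-\Phi)^Nv$. Fourier inversion gives, for $N\ge2$,
$$(1+\theta^2)\,|(1-\Phi)^Nv|\le\tfrac12\int|\Delta_N-\Delta_N''|\,d\tau,\qquad\Delta_N(\tau)=(1-e^{-\tau^2/2})^Ne^{-|\tau|}.$$
The factor $(1-e^{-\tau^2/2})^N$ and its first two derivatives tend to zero pointwise, and are $O(1+\tau^2)$ uniformly in $N$. By dominated convergence, (8) holds for large $N$.

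*Step 3.* Put $g=(1-\eta)(g_\lambda+\lambda q)$. Since $Q$ is concave, we have, with a new $C_\eta$,
$$Qg\ge(1-\eta)(Qg_\lambda+2\lambda\operatorname{div}q)-\lambda^2|q|^2/\eta\ge\varphi,$$
$$\varphi=(1-\eta)\lambda(v+2\operatorname{div}q)-C_\eta\lambda^2v-E .$$
By (3), (7) and (8), if $\alpha$ is small and $\Lambda$ is a probability measure with $\int v\,d\Lambda\ge\alpha$, then
$$\int\Phi\varphi\,d\Lambda\ge(1-5\eta)p^2\Gamma_0(\alpha).$$
Together with (2) and (4), this proves Theorem 2. It follows that $\lambda=O(\mu)$ and $E=O(\mu\alpha)$, so $(g,\varphi)$ is a sharp profile when $\eta$ is small and $\alpha\le\alpha_0(\varepsilon)$. Likewise $g_\lambda$ gives a safe profile for $\alpha\le\alpha_0$. The safe profile of level $\alpha_0$ serves for all larger levels.

*Step 4.* It remains to find sharp profiles for $\alpha\ge\alpha_0$. Since $\Gamma$ is continuous and positive there, finitely many levels suffice. The measures of mass at most one with $\int v\,d\Lambda\ge\alpha$ form a convex, vaguely compact set. On this set $J\ge p^2\Gamma(\alpha)$, because any missing mass can be supplied by a very wide Gaussian.

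For smooth $g$ of compact support, $\int\Phi Qg\,d\Lambda$ is linear and continuous in $\Lambda$, and concave in $g$. By (2) and the minimax theorem [6], one such $g$ makes it at least $(1-\varepsilon)p^2\Gamma(\alpha)$ on the whole set. By concavity and symmetry we may replace $g$ by its odd part. Take $\varphi=Qg$. ∎

Theorem 2 and continuity also show that $\log\Gamma$ is a uniformly continuous function of $\log\alpha$. In particular, comparable levels have comparable values of $\Gamma$.

## 4. Class of estimators

From now on $z=(z_1,\dots,z_r)$. Following James and Stein [8], we use estimators
$$\hat b=z-\frac R{\nu+2}\,h(z),$$
and we call $h=(h_1,\dots,h_r)$ a *field*. For non-negative weights $d=(d_i)$ and a scalar function $F(z)$, define
$$D_dh=\sum_id_i\,(2\operatorname{div}_ih_i-|h_i|^2),\qquad N_d(h)=\max_i\frac{d_i|h_i|}{|z_i|},\qquad[F]=\sum_i|z_i|\,|\nabla_iF| .$$
All our functions are locally Lipschitz where no $z_i$ vanishes, and inequalities are understood almost everywhere. The quantity $[F]$ obeys the usual sum, product and chain inequalities, and $[\max F_j]\le\max[F_j]$.

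Suppose that fields $h^j$ are mixed with weights $P_j(z)\ge0$. Suppose also that, for each $i$, the fields acting on component $i$ have total weight at most one. The product rule and convexity give
$$D_d\Big(\sum_jP_jh^j\Big)\ge\sum_j\Big(P_j\,D_dh^j-2[P_j]\,N_d(h^j)\Big).\tag{9}$$
The same holds for integrals. For constants $0\le e_i\le1$, with products taken componentwise,
$$D_d(eh)\ge D_{ed}h,\qquad N_d(eh)=N_{ed}(h).\tag{10}$$

For $0\le d_i\le1$ and $3\le k<\sum d_i$, let $t(d,k)$ be the root $t>0$ of
$$\sum_id_i\,v(z_i/t)=k .$$
This is a smooth substitute for the order statistic in Stein's truncated estimator. A *scale* is such a root, or the larger of two. A scale is homogeneous of degree one and non-decreasing in each $|z_i|$, so $[t]=t$ by Euler's identity.

A profile and a scale define an *elementary field*
$$h_i=t^{-1}g(z_i/t).$$
If $\|\nabla g\|\le l$, the dependence of $t$ on $z_i$ changes $\operatorname{div}_ih_i$ by at most $2l\,t^{-3}|z_i||\nabla_it|$. Hence, for any weights $d$,
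$$D_dh\ge t^{-2}\Big(\sum_id_i\,\varphi(z_i/t)-4l\max_id_i\Big),\qquad N_d(h)\le l\,t^{-2}\max_id_i.\tag{11}$$

Every estimator below uses a mixture of fields $eh$, with $h$ elementary and drawn from finitely many profiles, and with $\sum[P_j]$ bounded. Every scale is at least $\zeta/\sqrt r$, where $\zeta$ is the third smallest $|z_i|$. For such a mixture, therefore, $|h_i|^2$, $|h_i|/|z_i|$ and $\|\nabla_ih_i\|$ are $O(\zeta^{-2})$. Thus $h_i$ is Lipschitz in $z_i$ when the other components are fixed and non-zero. Also $\langle\zeta^{-2}\rangle<\infty$, because the inverse square of the norm is locally integrable in three or more dimensions.

Stein's integration by parts [12] now applies. The first two moments of $R/(\nu+2)$ are $\gamma\sigma^2/p$ and $\gamma\sigma^4/p^2$, so
$$\rho=\frac{\gamma\sigma^2}{p^2T}\,\langle D_wh\rangle.\tag{12}$$

We next list the *candidate* fields for the weights $w$. Fix a small $\varepsilon$, and consider the grid of numbers
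$$k=K_0(1+\delta)^N<T,\qquad N=0,1,\dots.$$
Here $0<\delta\le1$ is fixed in Lemma 3, and $K_0$ is a large number chosen last. We suppose for now that $T>K_0$. For each grid point $k$, combine the scale $t(w,k)$ with

(1) the safe profile of level $k/T$, and

(2) the sharp profile of level $k'/T$, for each grid point $k'$ with $k/20\le k'\le20k$.

Below, $c$ and $C$ are positive constants depending only on $\varepsilon$. The symbol $o(1)$ denotes a quantity which tends to zero as $K_0\to\infty$, uniformly in $z$, $r$ and the weights.

Let the candidate $h^j$ have grid point $k_j$, scale $t_j$ and profile $(g_j,\varphi_j)$. Put
$$\Theta_j=\frac{T\,\Gamma(k_j/T)}{t_j^2},\qquad\psi_{ji}=\frac{\varphi_j(z_i/t_j)}{t_j^2},\qquad\kappa_{ji}=\frac{w_i}2\Big(\frac{v(z_i/t_j)}{k_j}+\frac1T\Big).$$
Then $\sum_i\kappa_{ji}=1$, $[\kappa_{ji}]\le C\kappa_{ji}$ and $[\Theta_j]=2\Theta_j$. From (5) and (11),
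$$w_i\big(|\psi_{ji}|+[\psi_{ji}]\big)\le C\Theta_j\kappa_{ji},\qquad\psi_{ji}\le C\Theta_j\,v(z_i/t_j)/k_j,\tag{13}$$
$$D_dh^j\ge\sum_id_i\psi_{ji}-\frac{C\Theta_j}{k_j}\max_id_i,\qquad N_d(h^j)\le\frac{C\Theta_j}{k_j}\max_id_i.\tag{14}$$

For a set $I$ of components, define
$$W_j(I)=\sum_{i\in I}w_i\psi_{ji},\qquad M_I=\max_jW_j(I),\qquad M=M_{\{1,\dots,r\}}.$$
The safe candidate at each grid point shows that $M\ge c\,\Theta_j>0$ for every $j$. The grid is geometric, with boundedly many candidates at each point. Consequently
$$\Theta_j+|W_j(I)|+[W_j(I)]\le CM,\qquad\sum_jk_j^{-1/2}=o(1).\tag{15}$$

The function $M$ is the gain promised by the best candidate. We first check that it is large enough.

**LEMMA 3.** *If $\delta$ is small enough in terms of $\varepsilon$, $K_0$ is large, and $T\rho^\square\ge4K_0$, then*
$$\sigma^2\langle M\rangle\ge(1-4\varepsilon)\,p^2\,T\,\Gamma(\rho^\square).$$

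PROOF. By homogeneity we may take $\sigma=1$. No constant in this proof depends on $\delta$. Put $S=T\rho^\square$, let $k'$ be the largest grid point not exceeding $S$, and let $(g,\varphi)$ be the sharp profile of level $\alpha=k'/T$. Note that $k'\ge S/(1+\delta)$. Consider
$$S_0=\sum w_iv(z_i),\qquad S_1=\sum w_i(v-v^2)(z_i),\qquad S_2=\sum w_i\varphi(z_i).$$
Their means are controlled by (3), and by Lemma 2 with $\Lambda=T^{-1}\sum w_i\delta_{b_i}$. By (3) and (5), their variances are at most $CS$, $CS$ and $C\mu(\alpha)^2S$. Since $T\Gamma(\alpha)=\mu(\alpha)k'$, Chebyshev's inequality gives, with probability at least $1-\varepsilon$,
$$S/4\le S_0\le5S,\qquad S_1\ge cS,\qquad S_2\ge(1-2\varepsilon)p^2T\,\Gamma(\alpha).$$

On this event, let $k$ be the least number $K_0(1+\delta)^N$ which is at least $S_0$. For $1\le t\le2$, the derivative of $\sum w_iv(z_i/t)$ with respect to $\log t$ is at least $S_1/2$. Hence, for small $\delta$, this sum reaches $k$ at some $t\in[1,1+C\delta]$. In particular $k<T$, and the pair $k,k'$ defines a candidate.

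By (5), $\sum w_i\varphi(z_i/t)$ differs from $S_2$ by at most $C\delta\mu(\alpha)S$. For small $\delta$ we conclude that $M\ge(1-3\varepsilon)p^2T\,\Gamma(\rho^\square)$ on the event. Elsewhere $M>0$. ∎

## 5. Two objective functions at once

We must now collect the gain $M$ without harming a second objective function. Let its weights be $0<w_i'\le1$, and write
$$\omega_i=w_i'/w_i,\qquad\omega_I=\min_{i\in I}\omega_i .$$

To pass continuously from one candidate to another, suppose that finitely many functions $W_j$ satisfy $|W_j|+[W_j]\le CM$. For a tolerance $\eta>0$, set
$$\chi_j=\Big(1-\frac{\max_lW_l-W_j}{\eta M}\Big)_+,\qquad P_j=\max_{l\le j}\chi_l-\max_{l<j}\chi_l,\tag{16}$$
where an empty maximum is zero. These weights are non-negative and sum to one. They satisfy $[P_j]\le C/\eta$, and $P_j>0$ only where $W_j\ge\max_lW_l-\eta M$.

In the next two proofs, $\eta$ is a small number which is fixed in terms of $\varepsilon$ before $K_0$ is chosen. Constants which depend on it carry a subscript.

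**LEMMA 4.** *For each set $I$ there is a field $H_I$, acting only on the components in $I$, such that $D_{w'}H_I\ge0$ and*

(1) $D_wH_I\ge M_I-\varepsilon M$;

(2) $N_w(H_I)\le o(1)M$ *and* $N_{w'}(H_I)\le o(1)\,D_{w'}H_I$;

(3) $D_{w'}H_I\ge c_0\,\omega_IM$ *wherever* $M_I\ge\varepsilon M$, *with* $c_0=c_0(\varepsilon)>0$.

PROOF. We first modify a single candidate $h$, omitting its index $j$. The idea is to damp the components which are expensive for $w'$, until a small but definite part of the gain for $w$ has been given up.

For $a>0$ and $i\in I$, put $e_i=a/(a+\omega_i)$ and $\bar e_i=1-e_i$. Put $e_i=\bar e_i=0$ outside $I$. Then
$$e\,w'=a\,\bar e\,w.\tag{17}$$
Define
$$F(a)=\Theta^{-1}\sum_i\bar e_iw_i\psi_i,\qquad\varpi(a)=a^{-1}\sum_ie_i\bar e_i\kappa_i .$$
We have $F(0)=W(I)/\Theta$ and $F(\infty)=0$. Since $de_i/da=e_i\bar e_i/a$, we also have $\int_0^\infty\varpi\,da\le1$. By (13), for a constant $C_1\ge1$,
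$$|F|+[F]\le C_1,\qquad|dF/da|+[\varpi]\le C_1\varpi,\qquad F(a)\le\frac{C_1}k\sum_i\bar e_iw_iv(z_i/t).\tag{18}$$

Let $\chi$ be the tent function of height one supported on $[\eta,3\eta]$, and put
$$P(a)=\frac{\chi(F(a))\,\varpi(a)}{\max\big(\eta/C_1,\ \int_0^\infty\chi(F)\varpi\big)} .$$
Then $\int P\le1$ and $P+[P]\le C_\eta\varpi$. If $F(0)\ge3\eta$, then $F$ crosses the support of $\chi$, so that $\int\chi(F)\varpi\ge\eta/C_1$ and $\int P=1$.

We need a second field to pay for the variation of $P(a)$ with $z$. Let $k_*=\eta k/C_1$, which is at least $3$ for large $K_0$. If $\sum\bar e_iw_i>k_*$, let $h^a$ be the elementary field with the safe profile of level $k_*/T$ and the scale
$$t_a=\max\big(t,\ t(\bar ew,k_*)\big),$$
and put $\Theta_a=\Theta t^2/t_a^2$. Otherwise put $h^a=0$ and $\Theta_a=0$. The last inequality in (18) shows that $\Theta_a=\Theta$ wherever $P(a)>0$.

When $t_a$ is defined, $\sum\bar e_iw_iv(z_i/t_a)\ge k_*$. So (11) and Lemma 2 give, for large $K_0$,
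$$D_{\bar ew}h^a\ge c_\eta\Theta_a,\qquad D_{ew}h^a\ge-C\Theta_a,\qquad N_w(h^a)\le C\Theta_a/k.\tag{19}$$

The modified candidate is
$$\tilde h=\int_0^\infty e\,\big((1-\eta)P(a)\,h+\eta\,\varpi(a)\,h^a\big)\,da .$$
By (9), (10), (14) and (19),
$$D_w\tilde h\ge(1-\eta)\,\Theta\int P(a)\big(F(0)-F(a)\big)\,da-C\eta\Theta-C_\eta\Theta/k .$$
Here $F(a)\le3\eta$ on the support of $P$, and $F(0)\int P\ge F(0)-3\eta$ in all cases. Thus
$$D_w\tilde h\ge W(I)-(C\eta+o(1))M,\qquad N_w(\tilde h)\le CM/k.\tag{20}$$

For the weights $w'$ we use (17), and put $\Xi=\int a\,\varpi(a)\Theta_a\,da$. This is finite, because $\Theta_a=0$ for large $a$. Where $P(a)>0$,
$$D_{ew'}h=aD_{\bar ew}h\ge a\Theta(\eta-C/k)\ge0 .$$
By (19), the fields $h^a$ contribute at least $c_\eta\Xi$ to (9). The subtracted terms in (9) total at most $C_\eta\Xi/k$, since $[P(a)]=0$ almost everywhere on the set where $P(a)=0$. For large $K_0$, therefore,
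$$D_{w'}\tilde h\ge c_\eta\Xi,\qquad N_{w'}(\tilde h)\le C_\eta\Xi/k.\tag{21}$$

Suppose further that $W(I)\ge\varepsilon M/2$. Then $\Theta\ge cM$, and $F(0)\ge c\ge4\eta$ if $\eta$ is small. Where $P(a)>0$ we have
$$\eta\le F(0)-F(a)\le Ca/\omega_I .$$
It follows that
$$\Xi\ge c_\eta\Theta\int aP(a)\,da\ge c_\eta'\,\omega_IM.\tag{22}$$

Finally, form the weights (16) from the functions $W_j(I)$, and set
$$H_I=\sum_j\tilde P_j\tilde h^j,\qquad\tilde P_j=(1-\eta)P_j+k_j^{-1/2}.$$
These weights sum to at most one for large $K_0$. By (9), (15) and (20),
$$D_wH_I\ge M_I-(C\eta+o(1))M,\qquad N_w(H_I)\le o(1)M.$$
This gives assertion (1) when $\eta$ is small. By (9) and (21),
$$D_{w'}H_I\ge\sum_j(\tilde P_j-C_\eta/k_j)\,D_{w'}\tilde h^j\ge\tfrac12\sum_j\tilde P_j\,D_{w'}\tilde h^j\ge0 .$$
With (21) this completes assertion (2), and with (22) it gives assertion (3). ∎

If $T'=\sum w_i'>K_0$, we may exchange the two sets of weights. We denote the resulting objects by $M'$, $M_I'$ and $H_I'$.

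**LEMMA 5.** *If $K_0$ is large and $T,T'>K_0$, there is a field $h$ with*
$$D_wh\ge(1-5\varepsilon)M,\qquad D_{w'}h\ge(1-5\varepsilon)M'.$$

PROOF. Put $\Omega=\max(2,4/(c_0\varepsilon))$. For each integer power $a$ of $2$, divide the components into
$$I_-=\{\omega_i<a/\Omega\},\qquad I_0=\{a/\Omega\le\omega_i\le a\Omega\},\qquad I_+=\{\omega_i>a\Omega\}.$$
In the first two steps we fix $a$ and work in the region $a/4<M'/M<4a$.

*Step 1.* We construct a field $G$, acting on $I_0$, such that
$$D_wG\ge M_{I_0}-\varepsilon M,\qquad D_{w'}G\ge M_{I_0}'-\varepsilon M',\tag{23}$$
and such that $N_w(G)\le o(1)M$ and $N_{w'}(G)\le o(1)M'$.

On $I_0$, the numbers $w_i/M$ and $w_i'/M'$ agree within a factor $4\Omega$. Hence (13)–(15) show that a candidate from *either* family satisfies
$$\sum_{I_0}w_i\big(|\psi_{ji}|+[\psi_{ji}]\big)\le CM.$$
They also show that the error terms in (14) are at most $CM/k_j$, for any weights $d\le2w$ supported on $I_0$.

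Split $I_0$ into at most $n_\eta$ blocks $B$ on which $\omega_i\le(1+\eta)\omega_B$, where $n_\eta$ depends only on $\eta$ and $\Omega$. Put
$$W_{jB}=\sum_{i\in B}w_i\big(\psi_{ji}-\eta|\psi_{ji}|\big).$$
This is a lower bound for both $\sum_Bw_i\psi_{ji}$ and $\omega_B^{-1}\sum_Bw_i'\psi_{ji}$. On each block, let $G$ be the mixture of the candidates of both families, with weights (16) formed from the $W_{jB}$ and tolerance $\eta/n_\eta$. Then (9) gives
$$D_wG\ge\sum_B\max_jW_{jB}-(\eta+o(1))M,$$
$$D_{w'}G\ge\sum_B\omega_B\max_jW_{jB}-(C\eta+o(1))M'.$$
In the first sum insert the candidate which attains $M_{I_0}$, and in the second the candidate which attains $M_{I_0}'$. The sums are then at least $M_{I_0}-C\eta M$ and $M'_{I_0}-C\eta M'$. This proves (23) for small $\eta$. The bounds on $N_w(G)$ and $N_{w'}(G)$ follow from (14).

*Step 2.* Write $H$ and $H'$ for the fields of Lemma 4 on the full set of components. Consider
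$$G_+=(1-\varepsilon)H+\varepsilon H_{I_+},\qquad G_-=(1-\varepsilon)H'+\varepsilon H_{I_-}',\qquad G_0=H_{I_-}+G+H_{I_+}'.$$
We bound their gains by adding the gains of their terms.

Where $M_{I_+}\ge\varepsilon M$, the field $G_+$ gains at least $(1-\varepsilon)^2M$ for $w$. For $w'$ it gains at least $\varepsilon c_0a\Omega M\ge M'$. Where $M_{I_-}'\ge\varepsilon M'$, the symmetric statements hold for $G_-$.

Where $M_{I_+}\le2\varepsilon M$ and $M_{I_-}'\le2\varepsilon M'$, the field $G_0$ gains at least $(1-4\varepsilon)M$ for $w$ and $(1-4\varepsilon)M'$ for $w'$. This follows from Lemma 4, (23), the inequality $M\le M_{I_-}+M_{I_0}+M_{I_+}$, and its analogue for $M'$.

*Step 3.* Let $\chi_+$ and $\chi_-$ be the truncations to $[0,1]$ of $M_{I_+}/(\varepsilon M)-1$ and $M_{I_-}'/(\varepsilon M')-1$. Put
$$\tau_a=\Big(1-\Big|\log_2\frac{M'}{aM}\Big|\Big)_+,\qquad\beta_a=\min\Big(\frac{M'}{aM},\frac{aM}{M'}\Big).$$
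Then $\sum_a\tau_a=1$ and $\sum_a\beta_a\le4$. Define
$$\begin{aligned}h={}&(1-24\eta)\sum_a\tau_a\Big(\chi_+G_++(1-\chi_+)\chi_-G_-+(1-\chi_+)(1-\chi_-)G_0\Big)\\&+\eta\sum_a\beta_a\Big(H+H_{I_+}+H_{I_-}+H'+H_{I_+}'+H_{I_-}'\Big).\end{aligned}$$
The total weight on each component is at most one. For each $a$, collect the coefficient $P$ of $G$ and of each of the six fields in the second line. Each satisfies $[P]\le C\beta_a$, and those of the six fields satisfy $P\ge\eta\beta_a$.

Apply (9) with the weights $w$. The subtracted terms for $G$ and for the unprimed fields total $o(1)M$. For a primed field, Lemma 4(2) makes the subtracted term a fraction $o(1)$ of its own non-negative contribution. The second line of $h$ contributes at least $-C\eta M$. Step 2 now gives
$$D_wh\ge(1-4\varepsilon-C\eta-o(1))M .$$
The argument for $w'$ is the same. Take $\eta$ small and then $K_0$ large. ∎

PROOF OF THEOREM 1. Let $w$ and $w'$ be the weights of $Y$ and $X$, so that $T\ge T'$, and put $K=4K_0$. If $T'>K_0$, use the field of Lemma 5. If $T'\le K_0<T$, use the field $H$ of Lemma 4. If $T\le K_0$, use $h=0$.

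In each case (12) gives $\rho\ge0$ for both objective functions. The proviso of the theorem can hold only for weights whose sum exceeds $K_0$. For these, (12) and Lemma 3 give $\rho\ge(1-9\varepsilon)\gamma\,\Gamma(\rho^\square)$. Replace $\varepsilon$ by $\varepsilon/9$. ∎

**COROLLARY.** *There are absolute constants $c,K>0$ such that every $A$ with $0<r<m$ admits a data-dependent filter $0\le f_i\le1$, not involving $\sigma$, with*
$$\rho\ge c\,\Gamma\big((\rho^\square-K/T)_+\big)$$
*for both $X$ and $Y$, and for all $x$ and $\sigma$.*

PROOF. Keep only the safe candidates, with $\varepsilon=1/10$ and $\delta=1$. Then (13)–(15), and hence Lemmas 4 and 5, remain valid. In the notation of Lemma 3, $S_0\ge S/4$ with probability at least one half. On this event, the largest grid point $k\le S/4$ has $t(w,k)\le1$, so that $M\ge cT\,\Gamma(\rho^\square)$. Since $\gamma\ge1/3$, (12) gives the stated bound.

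Each $h_i$ is now a non-negative multiple of $z_i$. Thus $\hat b_i=f_iz_i$, where $f_i\le1$ depends only on $R$ and the moduli $|z_l|$. Given these quantities, the real inner product $z_i\cdot b_i$ has non-negative mean. Replacing a negative $f_i$ by zero therefore cannot increase the mean-square error of any component. ∎

## 6. Limits to the guarantee

PROOF OF THEOREM 3. (a) Take $\sigma=1$, and let the $b_i$ be independent with law $\Lambda$. By Brown's identity [2], the Bayes risk of each component is $1-J(\Lambda)/p^2$. So the prior mean of $\rho$ is at most $J(\Lambda)/p^2$. By (1) and Jensen's inequality, it is at least $\Psi(\int v\,d\Lambda)$. Take the infimum over $\Lambda$ with $\int v\,d\Lambda\ge\alpha$.

(b) We use a classical fact about estimating a variance. Given $\varepsilon>0$, there is $\sigma_0>0$ such that every function $a(R)$ satisfies
$$\big\langle(a(R)/\sigma^2-1)^2\big\rangle\ge1-\gamma-\varepsilon\qquad\text{for some }\sigma\in[\sigma_0,1].\tag{24}$$
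Indeed, a gamma prior of shape $\eta$ for $\sigma^{-2}$ gives the Bayes risk $2/(\nu+2+2\eta)$. By monotone convergence, its restriction to a large compact interval gives nearly the same risk. A change of scale moves that interval into the required range.

For $\sigma\in[\sigma_0,1]$, let the $b_i$ be independent copies of $\theta+\sqrt{1-\sigma^2}\,\xi$, where $\theta$ has the law $\Lambda_L$ of Lemma 1. The density $\phi$ of each $z_i$ is then the same for all $\sigma$. The conditional mean of $z_i-b_i$ is $\sigma^2q_i$, where $q_i=-p^{-1}\nabla\log\phi(z_i)$.

By sufficiency, we may write the estimator as $\hat b=z-\Delta(z,R)$. Its mean reduction in $\mathcal L$ is
$$\Big\langle\sum_iw_i\big(2\sigma^2\Delta_i\cdot q_i-|\Delta_i|^2\big)\Big\rangle .$$
For fixed $R$, project $\Delta$ onto $q$ in the weighted $L^2$ space of the law of $z$. This cannot decrease the reduction. The projection is $a(R)q$, with $a$ independent of $\sigma$, and $q$ has squared norm $TJ(\Lambda_L)/p^2$. By (24), for some $\sigma$ the prior mean of $\rho$ is at most
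$$(\gamma+\varepsilon)\,\sigma^2J_L/p^2 .$$

The supposed guarantee and Jensen's inequality make this mean at least $c\,\Gamma((\alpha-K/T)_+)$, where $\alpha=\langle v(b_1/\sigma)\rangle$. Take $L$ large and then $T$ large. By Lemma 1 and Theorem 2, the lower bound is at least $c(1-\varepsilon)\sigma^2J_L/p^2$, uniformly in $\sigma\in[\sigma_0,1]$. For small $\varepsilon$ this contradicts $c>\gamma$.

(c) Take $\sigma=1$. Give the prior $\Lambda_L$ to one component of weight one, and independent Gaussian priors to the others, with variances tending to infinity. As in (a), the supposed guarantee implies
$$\frac{J_L}{p^2T}\ge c\,\Gamma\Big(\frac1{2T}\Big)\,\Lambda_L\{|\theta|\le1\}.$$
For large $L$ this contradicts Lemma 1. ∎

## 7. Conclusion

The ideal filter serves $X$ and $Y$ at once. Under Gaussian noise, so does an estimator with nearly the best possible guarantee, however ill-conditioned $A$ may be. The size of the ideal reduction, on the other hand, is a poor guide when it is small. With real data only about $4/\pi^2$ times its square can be promised, while with complex data the loss is a squared logarithm. The contrast parallels that between weakly bound states in one and two dimensions [11], since $E(\lambda)$ in (6) bounds the binding energy of the operator $-4\nabla^2-\lambda(1-\lambda)v$.

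Our construction is meant to establish what is possible. The constant $K$ has not been optimized, finitely many of the profiles come from a minimax argument, and we make no claim of stability in the sense of [10]. Its simplest ingredient is nevertheless easy to use. For real data and $3\le k<T$, solve $\sum w_it^2/(t^2+z_i^2)=k$ for $t$, and put
$$\hat b_i=z_i-\frac R{\nu+2}\,\frac{4(k-2)}{\pi^2Tt}\,\arctan\frac{z_i}t .$$
By (11) and (12), for the objective function with weights $w$ and for every $x$ and $\sigma$,
$$\rho\ge\gamma\,\frac4{\pi^2}\Big(\frac{k-2}T\Big)^2\Big\langle\frac{\sigma^2}{t^2}\Big\rangle .$$
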